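\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\risk}{\mathcal{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\sg}{\mathrm{sg}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\cut}{g^{\mathrm{cut}}_{\mu}}
\newcommand{\wh}{\widehat}

\title{\bfseries Debiased Estimation of Unbounded Density Ratios and\\ Minimax Covariate Shift Adaptation with Arbitrary Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

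\begin{document}
\maketitle

\begin{abstract}
This paper determines the cost of estimating the weights in importance weighting when the density ratio is unbounded. We work in the model of Liu, Fan, Shi and Guo (2026): the ratio has $m>2$ moments, and the relative density ratio satisfies a kernel source condition of order $\iota\ge1/2$. Nothing is assumed about how labels depend on inputs. With $n$ labeled source points and $N\ge n$ unlabeled points from each domain, we prove that the capacity-independent minimax error for a bounded target risk is
\[
n^{-1/2}+N^{-\frac{2\iota(m-1)}{m+4\iota}}
\]
up to logarithmic factors. For $N=n$, the exponent available with the true weights is therefore attainable exactly when $2/m+1/(4\iota)\le1$, and four moments always suffice. A single debiased weight function attains the rate. It is computed in polynomial time, uses no labels, and needs no knowledge of $m$ or $\iota$. Its error is the sum of a sub-Gaussian field of size $N^{-1/2}$ and a small remainder, so the guarantee is uniform over hypothesis classes and applies to agnostic learning. The same weights give importance-weighted spectral algorithms the optimal regression rate under finitely many moments.
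\end{abstract}

\section{Introduction}\label{sec:intro}

A predictor is often trained on one population and used on another. Under \emph{covariate shift}, the two populations have different input distributions but share the conditional law of the label. The standard remedy is \emph{importance weighting} \citep{Shimodaira}, which multiplies each source loss by the density ratio of target to source. Its appeal is that one weight function corrects every loss and every model. This matters most for misspecified models, where unweighted training converges to the wrong predictor \citep{Gogolashvili}.

We formalize the problem as follows. Let $P$ and $Q\ll P$ be the source and target input distributions on a compact metric space $\X$. Let $\rho(\cdot\mid x)$ be the common law of the label $y\in\Y\subseteq\mathbb R$, and let $\theta=\mathrm dQ/\mathrm dP$. We observe three independent i.i.d.\ samples: labeled source data $\{(x_i,y_i)\}_{i=1}^n$, and unlabeled inputs $\{x_i^{\rm S}\}_{i=1}^N$ from $P$ and $\{x_i^{\rm T}\}_{i=1}^N$ from $Q$. Throughout, $N\ge n$. For a function $h(x,y)$, such as the loss of a predictor, the target risk and its weighted estimate are
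\begin{equation}\label{eq:risk}
\risk(h)=\iint h(x,y)\dd\rho(y\mid x)\dd Q(x),\qquad
\wh\risk(h)=\frac1n\sum_{i=1}^n\wh\theta(x_i)h(x_i,y_i).
\end{equation}
If $\wh\theta=\theta\in L^2(P)$ and $h$ is bounded, the error is of order $n^{-1/2}$. In practice $\theta$ is unknown, and it is often unbounded.

\citet{LFSG} proposed a kernel model for this situation. They require $m$ moments of $\theta$ and place smoothness of order $\iota$ on the bounded \emph{relative} density ratio. Their estimator satisfies
\begin{equation}\label{eq:old}
\|\wh\theta-\theta\|_{L^2(P)}=O\Bigl(N^{-\frac{\iota}{2\iota+1}\left(1-\frac4m\right)}\Bigr)
\end{equation}
with high probability. From this they derive near-optimal rates for well-specified regression of every smoothness, provided that all moments of $\theta$ are finite and $N=n^\beta$ with $\beta\ge1+1/(2\iota)$. They observe that regularization, truncation and a nonlinear transformation all bias the weights, and they pose debiasing as an open problem.

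The exponent in \eqref{eq:old} is always below $1/2$, and the bound gives no convergence for $m\le4$. This raises a basic question: when can estimated weights do the whole job of the true ones, and what is lost when they cannot? Our contributions answer it up to logarithmic factors.
\begin{enumerate}
\item We construct debiased weights whose error is a sub-Gaussian field of size $N^{-1/2}$ plus a remainder that is small in $L^1(P)$ (Theorem~\ref{thm:weights}). The construction adapts to $m$ and $\iota$ and requires no regularity of $P$ or $Q$ themselves.
\item We prove a uniform bound on $\wh\risk-\risk$ for arbitrary labels (Theorem~\ref{thm:upper}) and a matching lower bound for all procedures (Theorem~\ref{thm:lower}). They identify the critical unlabeled sample size: it is $N=n^{\max\{1,\beta^*\}}$ with
\[
\beta^*=\frac{m+4\iota}{4\iota(m-1)}.
\]
The exponent $1+1/(2\iota)$ of \citet{LFSG} is the limit of $\beta^*$ as $m\downarrow2$. Every $m>2$ allows a smaller one.
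\end{enumerate}

Section~\ref{sec:results} describes the estimator and states the results. Section~\ref{sec:related} compares them with earlier work. Section~\ref{sec:proofs} gives the proofs, and the Appendix collects standard tools.

\section{Main Results}\label{sec:results}

We first construct the weights and describe their error. We then apply them to covariate shift adaptation and show that the resulting rate is optimal.

\subsection{Debiased Density Ratio Estimation}

Let $K$ be a Mercer kernel on $\X$, scaled so that $K(x,x)\le1$. Let $\HH$ be its reproducing kernel Hilbert space (RKHS) and write $K_x=K(\cdot,x)$. Fix $\alpha\in(0,1)$ and set $R=(1-\alpha)P+\alpha Q$. The relative density ratio \citep{Yamada} is $\phi=\mathrm dQ/\mathrm dR$. We write $L_Rf=\int f(x)K_x\dd R(x)$ and define $L_Q$ in the same way. The following assumptions are those of \citet{LFSG}.

\begin{assumption}[Moment condition]\label{as:moment}
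There are $m>2$ and $\Xi<\infty$ with $\int\theta^m\dd P\le\Xi$.
\end{assumption}

\begin{assumption}[Source condition]\label{as:source}
There are $\iota\ge1/2$ and $B<\infty$ such that $\phi=L_R^\iota\varpi$ for some $\varpi$ with $\|\varpi\|_{L^2(R)}\le B$.
\end{assumption}

Unless stated otherwise, the constants $C,c>0$ depend only on $\alpha,m,\iota,\Xi,B$, and $N$ exceeds a threshold that depends only on these quantities.

Put $\pi=\alpha\phi$ and $\psi=1-\pi$. Then
\begin{equation}\label{eq:psi}
\psi=\frac{1-\alpha}{\alpha\theta+1-\alpha}\in(0,1],\qquad
(1-\alpha)\dd P=\psi\dd R,\qquad
\theta=\frac{1-\alpha}{\alpha}\Bigl(\frac1\psi-1\Bigr).
\end{equation}
Draw independent $Z_i\sim\mathrm{Bernoulli}(\alpha)$ for $i\le N$. Set $X_i=x_i^{\rm T}$ if $Z_i=1$ and $X_i=x_i^{\rm S}$ otherwise. The pairs $(X_i,Z_i)$ are i.i.d., with $X_i\sim R$ and $\E[Z_i\mid X_i]=\pi(X_i)$. We must therefore estimate the reciprocal of a regression function that may approach zero.

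Let $\ell=\log^2N$ and $J=\lceil4\log N\rceil$. From the $N$ pairs we form disjoint blocks of three kinds:
\begin{itemize}
\item pilot blocks $I_0,\dots,I_J$, each of size $M_0=\lfloor N/(2J+4)\rfloor$;
\item one validation block of size $M_0$;
\item correction blocks $I'_1,\dots,I'_J$, where $I'_l$ has size $M_l=\lfloor N/(4l^2)\rfloor$.
\end{itemize}

\paragraph{Step 1: a local fit.}
Take a block $I$ of size $M$, a set $A\subseteq\X$ and a level $D\ge1$. Define
\[
\mu=\frac{\ell D^2}{M},\qquad
\wh L=\frac1M\sum_{i\in I}K_{X_i}\otimes K_{X_i},\qquad
\wh L_A=\frac1M\sum_{i\in I}\ind_A(X_i)K_{X_i}\otimes K_{X_i}.
\]
With the spectral cutoff $\cut(t)=t^{-1}\ind_{t\ge\mu}$, let
\begin{equation}\label{eq:fit}
\begin{aligned}
\wh\pi^{0}&=\cut(\wh L)\,\frac1M\sum_{i\in I}Z_iK_{X_i},\\
\wh\pi&=\wh\pi^0+(D\wh L_A+\mu)^{-1}\frac DM\sum_{i\in I}\ind_A(X_i)\bigl(Z_i-\wh\pi^0(X_i)\bigr)K_{X_i},
\end{aligned}
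\end{equation}
and put $\wh\psi[I,A,D]=1-\wh\pi$. The first line exploits the source condition. The second refits the residuals on $A$, where their variance is $O(1/D)$ if $\psi=O(1/D)$. The parameter $\mu$ is just large enough to keep the pointwise noise below $1/D$.

\paragraph{Step 2: locating the level sets.}
Starting from $A_0=\X$, define for $0\le j\le J$
\[
A_{j+1}=\bigl\{x\in A_j:2^j\,\wh\psi[I_j,A_j,2^j](x)\le1/2\bigr\},\qquad S_j=A_j\setminus A_{j+1}.
\]
The shell $S_j$ estimates the region where $\psi\asymp2^{-j}$. Let $n_j$ count the validation points in $A_j$, and let $n_j^{\rm S}$ count those among them with $Z_i=0$. We stop at the first index $\hat\jmath$ for which
\begin{equation}\label{eq:stop}
2^j(n_j^{\rm S}+\ell)>10\,n_j .
\end{equation}
Since $2^J>10N$, we have $\hat\jmath\le J$.

\paragraph{Step 3: debiased inversion.}
Where $|1-2^j\psi|<1$ we have $1/\psi=2^j\sum_{l\ge0}(1-2^j\psi)^l$. We estimate each power by a product of independent fits. Let $\operatorname{clip}$ denote projection onto $[-3/4,3/4]$, and set
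\[
U_{j,l}=\operatorname{clip}\bigl(1-2^j\,\wh\psi[I_l',A_j,2^j]\bigr),\qquad
\Pi_{j,0}=1,\qquad \Pi_{j,l}=U_{j,1}\cdots U_{j,l}.
\]
The estimator is
\begin{equation}\label{eq:est}
\wh W=\ind_{A_{\hat\jmath}}+\sum_{j<\hat\jmath}\ind_{S_j}\,2^j\sum_{l=0}^J\Pi_{j,l},
\qquad \wh\theta=\frac{1-\alpha}{\alpha}(\wh W-1).
\end{equation}
It takes $O(\log^2N)$ kernel fits and uses only $K$, $\alpha$ and the unlabeled data.

A moment condition with $m>4$ implies one with $m=4$, so we state the upper bounds for $m\le4$. We will see that this does not affect the minimax exponent. Define
\begin{equation}\label{eq:zeta}
\zeta=\frac{2\iota(m-1)}{m+4\iota},\qquad
\delta_N=N^{-\min\{\zeta,\,1-1/m\}}\log^{6\iota+1}N .
\end{equation}
Note that $1-1/m>1/2$. Let $\nu$ be the probability measure proportional to $(1+\theta)^m\dd P$. Let $\|Y\|_\sg=\inf\{t>0:\E e^{Y^2/t^2}\le2\}$ denote the sub-Gaussian norm.

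\begin{theorem}\label{thm:weights}
Let Assumptions~\ref{as:moment} and~\ref{as:source} hold with $m\in(2,4]$. The estimator \eqref{eq:est} can be written as
\[
\wh\theta=\theta+\xi+\Delta,
\]
where the random functions $\xi$ and $\Delta$ are independent of the labeled sample and satisfy
\begin{enumerate}
\item[\rm(i)] $\E\|\Delta\|_{L^1(P)}\le C\delta_N$;
\item[\rm(ii)] $\E\|\xi\|_{L^2(P)}^2\le C/\log^2N$;
\item[\rm(iii)] $\bigl\|\int\xi f\dd P\bigr\|_\sg\le CN^{-1/2}\|f\|_{L^2(\nu)}$ for every bounded measurable $f$.
\end{enumerate}
\end{theorem}

The norm bound (ii) is only logarithmic. By (iii), however, $\xi$ integrates like white noise of size $N^{-1/2}$ against every fixed function, however rough. This is the property that importance weighting needs.

\subsection{Covariate Shift Adaptation}

From now on $\wh\risk$ uses the weights \eqref{eq:est}. Let $\G$ be a countable class of measurable functions from $\X\times\Y$ to $[-1,1]$. We measure its size by the uniform Gaussian width
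\[
\Gamma(\G)=\sup_\varrho\E\sup_{h\in\G}|\mathsf G_\varrho(h)|.
\]
Here $\varrho$ ranges over probability measures on $\X\times\Y$, and $\mathsf G_\varrho$ is the centered Gaussian process with covariance $\int hh'\dd\varrho$. Dudley's entropy bound gives $\Gamma\le C\sqrt d$ for a class of VC-subgraph dimension $d\ge1$. The Sudakov--Fernique inequality gives $\Gamma\le C(1+b)$ for a $1$-Lipschitz loss on an RKHS ball of radius $b$.

\begin{theorem}\label{thm:upper}
Under the conditions of Theorem~\ref{thm:weights}, every conditional law $\rho$ and every such class $\G$ satisfy
\begin{equation}\label{eq:uniform}
\E\sup_{h\in\G}\bigl|\wh\risk(h)-\risk(h)\bigr|\le C\Bigl(\frac{\Gamma(\G)}{\sqrt n}+\delta_N\Bigr).
\end{equation}
Moreover, if $h$ takes values in a separable Hilbert space and $\int\|h(x,y)\|^2\dd\rho(y\mid x)\le1$ for all $x$, then
\begin{equation}\label{eq:hilbert}
\E\bigl\|\wh\risk(h)-\risk(h)\bigr\|\le C\bigl(n^{-1/2}+\delta_N\bigr).
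\end{equation}
\end{theorem}

In particular, a minimizer of $\wh\risk$ over $\G$ has expected excess target risk at most twice the right side of \eqref{eq:uniform}. The first term is the usual bound for known weights. The second does not grow with the class. The next theorem shows that it is necessary whenever it dominates by a power of $N$.

\begin{theorem}\label{thm:lower}
For each $\alpha\in(0,1)$ there are a compact metric space $\X$ and a Mercer kernel with $K(x,x)\le1$ for which the following holds. Let $m>2$ and $\iota\ge1/2$, and let $\Xi,B$ be large enough in terms of $\alpha,m,\iota$. For all large $N$ and all $1\le n\le N$,
\[
\inf_{\wh T}\ \sup_{(P,Q,\rho)}\E\bigl|\wh T-\risk(y)\bigr|
\ge c\Bigl(n^{-1/2}+N^{-\zeta}(\log N)^{-2m-2\iota-1}\Bigr).
\]
The infimum is over all estimators based on the three samples. The supremum is over all problems with labels in $[-1,1]$ that satisfy Assumptions~\ref{as:moment} and~\ref{as:source}. The same bound holds for the excess target risk of any rule that chooses between the constant predictors $f=1$ and $f=-1$ under the loss $(y-f)^2/4$.
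\end{theorem}

For $m\ge4$ we have $\zeta\ge1/2$. Theorems~\ref{thm:upper} and~\ref{thm:lower} therefore show that, for every $m>2$, the capacity-independent minimax rate is $n^{-1/2}+N^{-\zeta}$ up to powers of $\log N$. The second term is the target mass that Assumption~\ref{as:moment} allows above the level $\theta=N^{2\iota/(m+4\iota)}$. Below that level, the bias can be removed to the same order.

\begin{corollary}\label{cor:beta}
Let $m\in(2,4]$ and $N=\lceil n^\beta\rceil$ with $\beta\ge1$, and put $\beta^*=1/(2\zeta)$.
\begin{enumerate}
\item If $\beta>\beta^*$, then $\delta_N=o(n^{-1/2})$. The estimated weights attain the rate of the true weights with no logarithmic loss.
\item If $\beta<\beta^*$, then in the setting of Theorem~\ref{thm:lower} every procedure is slower than $n^{-1/2}$ by a power of $n$.
\end{enumerate}
For $N=n$, the two cases are $\frac2m+\frac1{4\iota}<1$ and $\frac2m+\frac1{4\iota}>1$.
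\end{corollary}

For example, take $m=3$. If $\iota=1$, then $N=n$ suffices. If $\iota=1/2$, the critical size is $N=n^{5/4}$. In neither case does \eqref{eq:old} give consistency.

We next return to the regression problem of \citet{LFSG}. A filter of qualification $\tau\ge1$ is a family $g_\lambda:[0,1]\to[0,\infty)$ such that, for some constant $C_g$,
\[
t^ag_\lambda(t)\le C_g\lambda^{a-1}\quad(0\le a\le1),\qquad
t^a|1-tg_\lambda(t)|\le C_g\lambda^a\quad(0\le a\le\tau).
\]
Let $\widetilde L$ be the operator $\wh\risk(K_x\otimes K_x)$ with its eigenvalues projected onto $[0,1]$. The importance-weighted spectral estimator of the regression function $f_\rho$ is $\wh f_\lambda=g_\lambda(\widetilde L)\,\wh\risk(yK_x)$.

\begin{corollary}\label{cor:spectral}
Assume the conditions of Theorem~\ref{thm:weights} and case 1 of Corollary~\ref{cor:beta}. Suppose that $\sup_x\E[y^2\mid x]<\infty$ and $f_\rho=L_Q^ru_\rho$ with $u_\rho\in L^2(Q)$ and $r\in[1/2,\tau]$. For $\lambda=n^{-1/(2r+1)}$,
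\[
\|\wh f_\lambda-f_\rho\|_{L^2(Q)}=O_{\mathbb P}\bigl(n^{-\frac r{2r+1}}\bigr),\qquad
\|\wh f_\lambda-f_\rho\|_{\HH}=O_{\mathbb P}\bigl(n^{-\frac{r-1/2}{2r+1}}\bigr).
\]
\end{corollary}

Corollary~1 of \citet{LFSG} reaches these exponents for all $r$ up to an arbitrarily small loss, assuming all moments and $\beta\ge1+1/(2\iota)$. Corollary~\ref{cor:spectral} has no loss, allows any $m>2$, and needs fewer unlabeled points. Their bound has logarithmic dependence on the confidence level, which we do not claim.

Finally, a regression adjustment makes the effect of estimating the weights vanish to first order. The adjustment needs no rate of convergence. Write $\bar h(x)=\int h(x,y)\dd\rho(y\mid x)$.

\begin{corollary}\label{cor:clt}
Assume the conditions of Theorem~\ref{thm:weights} and case 1 of Corollary~\ref{cor:beta}. Fix $P,Q,\rho$ and a function $h$ with $|h|\le1$. Let $\wh h:\X\to[-1,1]$ be independent of the three samples and of the $Z_i$, with $\E\|\wh h-\bar h\|_{L^2(P)}\to0$. Then
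\[
\frac1N\sum_{i=1}^N\wh h(x_i^{\rm T})+\wh\risk(h-\wh h)
=\frac1N\sum_{i=1}^N\bar h(x_i^{\rm T})+\frac1n\sum_{i=1}^n\theta(x_i)\bigl(h(x_i,y_i)-\bar h(x_i)\bigr)+o_{\mathbb P}(n^{-1/2}).
\]
\end{corollary}

The right side is the usual efficient expansion for estimating $\risk(h)$ in the nonparametric model \citep{CHT}. It is asymptotically normal by the central limit theorem.

\section{Related Works and Discussions}\label{sec:related}

Our results connect two lines of work: estimation of the density ratio, and correction of covariate shift with known or estimated weights.

\subsection{Density Ratio Estimation}

The closest work is \citet{LFSG}. We take from it the model and the idea of recovering an unbounded ratio from the relative ratio of \citet{Yamada}. The fit $\wh\pi^0$ in \eqref{eq:fit} is a version of their first step. Other recent results treat ratios in an RKHS \citep{Gizewski}, unbounded locally H\"older ratios \citep{Xu}, pointwise estimation \citep{HM} and target shift \citep{LG26}. These works bound the error of $\wh\theta$ in a norm or at a point. Such errors are generally larger than $N^{-1/2}$ in nonparametric models. Theorem~\ref{thm:weights} separates the part of the error that averages out from the part that does not.

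Several ingredients of our construction are known. Undersmoothing on separate subsamples is used by \citet{NR}. Products of independent estimates are a classical way to debias smooth functionals \citep{Nemirovski} and reciprocals \citep{Booth}. The contribution here is to make these devices work at all scales of a vanishing denominator, for an arbitrary kernel and unknown input distributions. This requires the local refit and control of the points that the pilot places in the wrong shell.

\subsection{Covariate Shift Adaptation}

For known unbounded weights, learning bounds are given by \citet{CMM}, and kernel regression rates by \citet{MPW}, \citet{Gogolashvili} and \citet{FGS}. For unknown weights, fast rates usually rely on the labels. Kernel mean matching attains $n^{-1/2}$ when the regression function lies in the RKHS and the ratio is bounded \citep{YS}. Doubly robust methods depend on the accuracy of a pilot regression \citep{Kato,LM}. \citet{AB} allow arbitrary bounded labels, as we do. They obtain accuracy $\epsilon$ from $O(\epsilon^{-8})$ samples when $\log\theta$ lies in an RKHS. Their model differs from ours and forces $\theta$ to be bounded.

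In causal inference, $\pi$ is the propensity score and an unbounded ratio is called weak overlap. Under strict overlap, \citet{HIR} prove efficiency of estimated weights for smooth models, and \citet{Robins08,Robins09} develop higher-order estimators and minimax bounds over H\"older classes. Under weak overlap, \citet{Mou} assume that the outcome regression lies in an RKHS, and \citet{Dorn} uses convergence rates for both nuisance estimates. These results concern a prescribed functional. Theorem~\ref{thm:upper} gives one weight function for all losses and hypothesis classes, with no outcome model.

Our lower bound uses moment matching, as do \citet{WY} for support size and \citet{Zeng} for treatment effects with discrete covariates. To obtain the exponent $\zeta$, we let the kernel tie each rare source point to heavier points. This enlarges the relevant eigenvalue of $L_R$ while revealing little about the rare point.

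\subsection{Future Work}

Several questions remain. First, the upper and lower bounds differ by logarithmic factors in the slow regime, on its boundary, and at $\iota=1/2$ with $N=n$. Second, Theorem~\ref{thm:lower} uses a least favorable kernel and unrestricted labels. Fast eigenvalue decay or smooth labels may lower the critical sample size, and we do not claim that $\beta^*$ is necessary in Corollary~\ref{cor:spectral}. Third, our weights can be negative, so a weighted convex loss need not remain convex. The sample splitting is also designed for the proof rather than for small samples. Finally, the ranges $m\le2$ and $\iota<1/2$ are not covered.

\section{Proofs of Main Results}\label{sec:proofs}

For Theorem~\ref{thm:weights} we decompose the error, bound its components in two propositions, and combine the bounds. The other upper bounds follow from that theorem. The lower bound is proved independently.

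\subsection{Proof of Theorem~\ref{thm:weights}}

Since $\|L_R\|\le1$, Assumption~\ref{as:source} remains true when $\iota$ is lowered. If $2\iota m>m+4\iota$, we lower $\iota$ to $m/(2m-4)\ge1$, which turns $\zeta$ into $1-1/m$. We may thus assume $2\iota m\le m+4\iota$, so that $\delta_N=N^{-\zeta}\log^{6\iota+1}N$. Put
\[
D_*=N^{\frac{2\iota}{m+4\iota}},\qquad j_*=\lfloor\log_2D_*\rfloor,\qquad
q=D_*^{1-m}=N^{-\zeta},\qquad \Lambda=(\ell N/M_0)^{2\iota}.
\]
Then $J\Lambda q\le C\delta_N$, and
\begin{equation}\label{eq:facts}
D_*^m\le N,\qquad (D_*^2/N)^{2\iota}=D_*^{-m},\qquad R(\psi\le t)\le Ct^{m-1}.
\end{equation}
The last bound is Markov's inequality, because $\int\psi^{1-m}\dd R=(1-\alpha)\int\psi^{-m}\dd P\le C$. With $s=\iota-1/2$, Assumption~\ref{as:source} provides the version $\pi=L_R^sv_0\in\HH$, where $\|v_0\|_\HH\le B$. We ignore $R$-null sets.

For $0\le j\le J$ define
\[
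A_j^+=\{x\in A_j:2^j\psi>5/4\},\qquad S_j^-=\{x\in S_j:2^j\psi<3/8\},\qquad e_j=\int_{A_j^+}2^j\psi\dd R.
\]
These two sets contain the misplaced points. Let $F_j=S_j\setminus(A_j^+\cup S_j^-)$ if $j\le j_*$ and $j<\hat\jmath$, and let $F_j=\emptyset$ otherwise. Put $F=\bigcup_jF_j$. All these sets are independent of the correction blocks.

By \eqref{eq:psi},
\begin{equation}\label{eq:change}
(\wh\theta-\theta)\dd P=\alpha^{-1}(\psi\wh W-1)\dd R .
\end{equation}
On $F_j$, the function $u_j=1-2^j\psi$ satisfies $|u_j|\le5/8$, and
\begin{equation}\label{eq:tele}
\psi\wh W-1=(1-u_j)\sum_{l=0}^J\Pi_{j,l}-1
=\sum_{l=1}^J\Pi_{j,l-1}(U_{j,l}-u_j)-u_j\Pi_{j,J}.
\end{equation}
Each summand is the error of one clipped fit, multiplied by a factor that is independent of that fit's block. Proposition~\ref{pro:fit} analyzes one fit, and Proposition~\ref{pro:pilot} controls the complement of $F$.

\begin{proposition}\label{pro:fit}
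Fix a measurable set $A$, a level $1\le D\le D_*$ and a block $I$ of size $M\le N$. Let $A^+=\{x\in A:D\psi>5/4\}$, $e=\int_{A^+}D\psi\dd R$ and $d=D(\psi-\wh\psi[I,A,D])$. Then $d=\eta+b$, where for all $x\in\X$ and $f\in L^2(R)$,
\begin{gather}
\|\eta(x)\|_\sg\le\frac C{\sqrt\ell},\qquad
\Bigl\|\int_Af\eta\dd R\Bigr\|_\sg\le C\Bigl(\frac DM\int_Af^2\dd R\Bigr)^{1/2},\label{eq:noise}\\
\E\int_A\bigl(b^2+d^2\ind_{|d|>1/8}\bigr)\dd R
\le C\Bigl(\frac{\ell N}M\Bigr)^{2\iota}\Bigl(\frac D{D_*}\Bigr)^3q+\frac{Ce}{\ell}.\label{eq:bias}
\end{gather}
\end{proposition}

\begin{proof}
Write $K_i=K_{X_i}$, $\psi_i=\psi(X_i)$ and $\varepsilon_i=Z_i-\pi(X_i)$. Given the inputs, the $\varepsilon_i$ are independent and centered, with $|\varepsilon_i|\le1$ and variance at most $\psi_i$. Let
\[
A'=A\setminus A^+,\quad L_A=\int_AK_x\otimes K_x\dd R,\quad G=DL_A+\mu,\quad \wh G=D\wh L_A+\mu,\quad E_\mu=\ind_{[0,\mu)}(\wh L).
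\]
From \eqref{eq:fit} we obtain
\begin{align*}
\wh\pi^0-\pi&=-E_\mu\pi+\cut(\wh L)\frac1M\sum_i\varepsilon_iK_i,\\
\wh\pi-\pi&=\mu\wh G^{-1}(\wh\pi^0-\pi)+\wh G^{-1}\frac DM\sum_i\ind_A(X_i)\varepsilon_iK_i.
\end{align*}
Hence $d=D(\wh\pi-\pi)=D(\eta_0+b_0)$, where
\begin{align*}
\eta_0&=\frac1M\sum_i\varepsilon_i\,\wh G^{-1}\bigl(\mu\cut(\wh L)+D\ind_{A'}(X_i)\bigr)K_i,\\
b_0&=\wh G^{-1}\Bigl(-\mu E_\mu\pi+\frac DM\sum_i\ind_{A^+}(X_i)\varepsilon_iK_i\Bigr).
\end{align*}

Apply Lemma~\ref{lem:cov} to the three families of vectors
\[
K_i,\qquad \ind_A(X_i)K_i,\qquad \bigl((\varepsilon_i^2+\psi_i)/2\bigr)^{1/2}\ind_{A'}(X_i)K_i .
\]
The second-moment operator of the third family is at most $\frac5{4D}L_A$. We obtain an event $\Omega$ of probability at least $1-3N^{-10}$ on which
\begin{equation}\label{eq:event}
L_R\preceq2(\wh L+\mu),\qquad G\preceq2\wh G,\qquad
\frac{D^2}M\sum_i(\varepsilon_i^2+\psi_i)\ind_{A'}(X_i)K_i\otimes K_i\preceq4G.
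\end{equation}
Define $\eta=D\ind_\Omega\eta_0$ and $b=d-\eta$.

\emph{The noise.} Fix $v\in\HH$ and put $w=\wh G^{-1}v$. Then $\langle v,\eta_0\rangle=\sum_ia_i\varepsilon_i$, where
\[
a_i=M^{-1}\bigl\langle w,\bigl(\mu\cut(\wh L)+D\ind_{A'}(X_i)\bigr)K_i\bigr\rangle
\]
depends only on the inputs. Since $t\,\cut(t)^2\le1/\mu$, on $\Omega$ we have
\[
\sum_ia_i^2(\varepsilon_i^2+\psi_i)\le\frac{4\mu\|w\|^2+8\langle w,Gw\rangle}M
\le\frac{24}M\langle v,\wh G^{-1}v\rangle\le\frac{48}M\langle v,G^{-1}v\rangle .
\]
The last expression is deterministic. Lemma~\ref{lem:self}, applied conditionally on the inputs, gives
\[
\|\langle v,\eta\rangle\|_\sg\le CDM^{-1/2}\|G^{-1/2}v\|.
\]
For $v=K_x$ we have $\|G^{-1/2}v\|\le\mu^{-1/2}$. For $v=\int_Af(x)K_x\dd R$, the Cauchy--Schwarz inequality gives
\[
\|G^{-1/2}v\|\le\|L_A^{1/2}G^{-1/2}\|\,\|f\ind_A\|_{L^2(R)}\le D^{-1/2}\|f\ind_A\|_{L^2(R)}.
\]
This proves \eqref{eq:noise}.

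\emph{The remainder.} On $\Omega$,
\begin{equation}\label{eq:b}
\int_Ab^2\dd R=D^2\langle b_0,L_Ab_0\rangle\le2D\langle b_0,\wh Gb_0\rangle
\le4D\mu\|E_\mu\pi\|^2+\frac{4D}\mu\Bigl\|\frac DM\sum_i\ind_{A^+}(X_i)\varepsilon_iK_i\Bigr\|^2.
\end{equation}
The last term has expectation at most $4D^3(\mu M)^{-1}\int_{A^+}\psi\dd R=4e/\ell$.

Let $\mu_*=\ell D_*^2/M\ge\mu$. We claim that $\E[\ind_\Omega\|E_\mu\pi\|^2]\le C\mu_*^{2s}$. If $s\le1/2$, then \eqref{eq:event} and operator monotonicity of $t\mapsto t^{2s}$ give, on $\Omega$,
\[
\|E_\mu L_R^s\|\le\|E_\mu(\wh L+\mu)^s\|\,\|(\wh L+\mu)^{-s}L_R^s\|\le(4\mu)^s.
\]
If $s>1/2$, we use $\|E_\mu L_R^s\|\le\mu^s+\|L_R^s-\wh L^s\|$. Lemma~\ref{lem:power} and $\E\|\wh L-L_R\|_\HS^2\le1/M$ give
\[
\E\|L_R^s-\wh L^s\|^2\le CM^{-\min\{s,1\}}.
\]
In this case $m\le4\le4\iota$ and $2sm\le m+4\iota$, so $2sm/(m+4\iota)\le\min\{s,1\}$. Thus $N^{-\min\{s,1\}}\le(D_*^2/N)^{2s}$, which implies $M^{-\min\{s,1\}}\le\mu_*^{2s}$. The claim follows.

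By the claim and \eqref{eq:facts}, the first term of \eqref{eq:b} contributes at most
\[
CD\mu\mu_*^{2s}=CD(D/D_*)^2\mu_*^{2\iota}=C(\ell N/M)^{2\iota}(D/D_*)^3q .
\]
Off $\Omega$, formula \eqref{eq:fit} gives $\|\wh\pi\|\le(1+D)/\mu\le2N$, so $|b|=|d|\le3N^2$. This event contributes $O(N^{-6})$. Finally,
\[
d^2\ind_{|d|>1/8}\le4b^2+4\eta^2\ind_{|\eta|>1/16},
\]
and by \eqref{eq:noise} the last term has expectation at most $Ce^{-c\ell}$ at each $x$. Both small contributions are absorbed in \eqref{eq:bias}, because $(D/D_*)^3q\ge D_*^{-m-2}\ge N^{-2}$.
\end{proof}

\begin{proposition}\label{pro:pilot}
We have $\E e_j\le C\Lambda8^{j-j_*}q$ for $0\le j\le j_*+1$, and
\[
\E\int_{\X\setminus F}|\psi\wh W-1|\dd R\le CJ\Lambda q .
\]
\end{proposition}

\begin{proof}
For $j\le j_*$, let $d_j=2^j(\psi-\wh\psi[I_j,A_j,2^j])$. On $A_{j+1}^+$ we have $2^j\psi>5/8$, and hence
\[
d_j\ge2^j\psi-1/2\ge2^j\psi/5>1/8.
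\]
On the disjoint set $S_j^-$ we have $d_j<-1/8$. Therefore
\[
e_{j+1}+R(S_j^-)\le80\int_{A_j}d_j^2\ind_{|d_j|>1/8}\dd R .
\]
The set $A_j$ is independent of $I_j$, so Proposition~\ref{pro:fit} applies conditionally on $A_j$. For large $N$ the coefficient of $e_j$ in the resulting bound is at most one, and we obtain
\[
\E\bigl[e_{j+1}+R(S_j^-)\bigr]\le C\Lambda8^{j-j_*}q+\E e_j .
\]
Since $\psi\le1$, we have $e_0=0$. Summing the geometric series proves the first assertion. By \eqref{eq:facts} we also have $R(A_{j_*+1})\le Cq+e_{j_*+1}$. Hence
\begin{equation}\label{eq:mis}
\sum_{j\le j_*}\E\bigl[e_j+R(S_j^-)\bigr]+\E R(A_{j_*+1})\le C\Lambda q .
\end{equation}

We turn to the stopping rule. Let $p_j=\int_{A_j}\psi\dd R$. Apply the scalar case of Lemma~\ref{lem:cov} conditionally on the pilot blocks. With probability at least $1-N^{-9}$, for all $j\le J$,
\[
\frac{n_j+\ell}{M_0R(A_j)+\ell}\in\Bigl[\frac12,\frac32\Bigr],\qquad
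\frac{n_j^{\rm S}+\ell}{M_0p_j+\ell}\in\Bigl[\frac12,\frac32\Bigr].
\]
On this event, the failure of \eqref{eq:stop} for $j<\hat\jmath$ gives
\begin{equation}\label{eq:accept}
2^jp_j\le30\bigl(R(A_j)+\ell/M_0\bigr).
\end{equation}
At $j=\hat\jmath$, condition \eqref{eq:stop} gives $5(R(A_j)-\ell/M_0)\le\frac32\,2^j(p_j+\ell/M_0)$. Since $2^jp_j\le\frac54R(A_j)+e_j$, it follows that
\begin{equation}\label{eq:reject}
R(A_{\hat\jmath})\le e_{\hat\jmath}+3\cdot2^{\hat\jmath}\ell/M_0 .
\end{equation}

We have $|\psi\wh W-1|\le1+4\cdot2^j\psi$ on $S_j$ for $j<\hat\jmath$, and $|\psi\wh W-1|\le1$ on $A_{\hat\jmath}$. The integral over $\X\setminus F$ has the following parts.
\begin{enumerate}
\item The misplaced points of the shells with $j\le j_*$ and $j<\hat\jmath$ contribute at most $\sum_{j\le j_*}(5e_j+3R(S_j^-))$.
\item If $\hat\jmath\le j_*$, the remaining set is $A_{\hat\jmath}$. By \eqref{eq:reject} it contributes at most $\sum_{j\le j_*}e_j+3D_*\ell/M_0$.
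\item If $\hat\jmath>j_*$, the remaining set is $A_{j_*+1}$. By \eqref{eq:accept} it contributes at most
\[
R(A_{j_*+1})+4\sum_{j_*<j<\hat\jmath}2^jp_j\le CJ\bigl(R(A_{j_*+1})+\ell/M_0\bigr).
\]
\end{enumerate}
Now $D_*\ell/M_0\le\Lambda D_*/N\le\Lambda q$ by \eqref{eq:facts}. So \eqref{eq:mis} bounds the expectation of all three parts by $CJ\Lambda q$. Off the validation event, the integrand is at most $5\cdot2^J\le10N^3$, which contributes $O(N^{-6})$.
\end{proof}

\begin{proof}[\normalfont\bfseries Proof of Theorem~\ref{thm:weights}]
For $j\le j_*$ and $1\le l\le J$, apply Proposition~\ref{pro:fit} to $(I_l',A_j,2^j)$, conditionally on all other blocks. Write the result as $d_{j,l}=\eta_{j,l}+b_{j,l}$. On $F_j$ we have $U_{j,l}=\operatorname{clip}(u_j+d_{j,l})$ and $|u_j|\le5/8$. Clipping has no effect when $|d_{j,l}|\le1/8$, and otherwise it moves the value by at most $|d_{j,l}|$. Thus, on $F_j$,
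\[
U_{j,l}-u_j=\eta_{j,l}+\tilde b_{j,l},\qquad
|\tilde b_{j,l}|\le|b_{j,l}|+|d_{j,l}|\ind_{|d_{j,l}|>1/8}.
\]
Define
\[
\xi=\frac{1-\alpha}{\alpha\psi}\sum_{j\le j_*}\ind_{F_j}\sum_{l=1}^J\Pi_{j,l-1}\eta_{j,l},\qquad
\Delta=\wh\theta-\theta-\xi .
\]

\emph{Part (i).} By \eqref{eq:change}, \eqref{eq:tele} and $|\Pi_{j,l}|\le(3/4)^l$,
\[
\alpha\|\Delta\|_{L^1(P)}\le\int_{\X\setminus F}|\psi\wh W-1|\dd R
+\sum_{j\le j_*}\sum_{l=1}^J(3/4)^{l-1}\int_{F_j}|\tilde b_{j,l}|\dd R+(3/4)^J.
\]
Proposition~\ref{pro:pilot} bounds the first term, and $(3/4)^J\le1/N\le q$. For the middle term, \eqref{eq:facts}, \eqref{eq:bias} and Proposition~\ref{pro:pilot} give
\[
R(F_j)\le C2^{(j-j_*)(1-m)}q,\qquad
\E\int_{F_j}\tilde b_{j,l}^2\dd R\le Cl^{4\iota}\Lambda8^{j-j_*}q .
\]
By the Cauchy--Schwarz inequality and $m\le4$,
\[
\E\int_{F_j}|\tilde b_{j,l}|\dd R\le Cl^{2\iota}\Lambda^{1/2}q\,2^{(j-j_*)(4-m)/2}\le Cl^{2\iota}\Lambda q .
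\]
Summing over $j$ and $l$ gives $\E\|\Delta\|_{L^1(P)}\le CJ\Lambda q\le C\delta_N$.

\emph{Part (ii).} Condition on the pilot and validation blocks. Each $x$ lies in at most one $F_j$. Minkowski's inequality and \eqref{eq:noise} give $\E\xi(x)^2\le C/(\ell\psi(x)^2)$. Since $\int\psi^{-2}\dd P\le C$, part (ii) follows.

\emph{Part (iii).} We have
\[
\int\xi f\dd P=\alpha^{-1}\sum_{j,l}Y_{j,l},\qquad Y_{j,l}=\int_{F_j}f\,\Pi_{j,l-1}\eta_{j,l}\dd R.
\]
The function $\ind_{F_j}f\,\Pi_{j,l-1}$ does not depend on the block $I'_l$. Since $2^j\psi\le5/4$ on $F_j$,
\[
2^j\int_{F_j}f^2\dd R\le C2^{j(2-m)}\int f^2\psi^{1-m}\dd R\le C2^{j(2-m)}\|f\|^2_{L^2(\nu)} .
\]
Conditionally on all blocks other than $I_l'$, the second bound in \eqref{eq:noise} therefore yields
\[
\|Y_{j,l}\|_\sg\le C\,l\,(3/4)^l\,2^{-j(m-2)/2}N^{-1/2}\|f\|_{L^2(\nu)} .
\]
The right side is deterministic, so the bound also holds unconditionally. It is summable over $j$ and $l$ because $m>2$. The triangle inequality for $\|\cdot\|_\sg$ completes the proof.
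\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
Put $w=\theta+\xi$, so that $\E\|w\|_{L^2(P)}^2\le C$. Since $\risk(h)=\int\theta\bar h\dd P$,
\begin{equation}\label{eq:three}
\wh\risk(h)-\risk(h)=\frac1n\sum_i\Delta(x_i)h(x_i,y_i)
+\Bigl(\frac1n\sum_iw(x_i)h(x_i,y_i)-\int w\bar h\dd P\Bigr)+\int\xi\bar h\dd P .
\end{equation}
The supremum of the first term over $\G$ has expectation at most $\E\|\Delta\|_{L^1(P)}\le C\delta_N$.

For the second term, condition on $w$ and symmetrize with independent standard Gaussians $\gamma_i$. Given the data, the process $\sum_i\gamma_iw(x_i)h(x_i,y_i)$ has the law of $(\sum_iw(x_i)^2)^{1/2}\mathsf G_\varrho(h)$, where $\varrho$ gives $(x_i,y_i)$ mass proportional to $w(x_i)^2$. The expected supremum is therefore at most
\[
\frac Cn\,\Gamma(\G)\,\E\Bigl(\sum_iw(x_i)^2\Bigr)^{1/2}\le\frac{C\,\Gamma(\G)}{\sqrt n}.
\]

The third term is linear in $h$. Take $\mathrm d\varrho=\mathrm d\rho(y\mid x)\dd\nu(x)$. By Theorem~\ref{thm:weights}(iii) and Jensen's inequality, its sub-Gaussian norm is at most $CN^{-1/2}\|h\|_{L^2(\varrho)}$. Lemma~\ref{lem:tal} bounds its expected supremum by $C\Gamma(\G)N^{-1/2}$. Since $N\ge n$, this proves \eqref{eq:uniform}.

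For \eqref{eq:hilbert} we again use \eqref{eq:three}. The first term has expected norm at most $C\delta_N$. The second has mean square at most $\E\|w\|_{L^2(P)}^2/n$. For the third, apply Theorem~\ref{thm:weights}(iii) to each coordinate of $\bar h$ in an orthonormal basis. Summing gives mean square at most $CN^{-1}\int\|\bar h\|^2\dd\nu\le C/N$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Write $T=\risk(y)$. Suppose that two priors on admissible problems have the following properties for some $\omega>0$:
\begin{equation}\label{eq:fuzzy}
\mathbb P_+(T\ge\omega)\ge\tfrac78,\qquad \mathbb P_-(T\le-\omega)\ge\tfrac78,\qquad
\mathrm{TV}\bigl(\mathbb P_+^{\rm data},\mathbb P_-^{\rm data}\bigr)\le\tfrac14 .
\end{equation}
Under the average of the two priors, with probability at least $1/4$, a given guess of the sign of $T$ is wrong and $|T|\ge\omega$. An estimate with the wrong sign has error at least $|T|$. The wrong constant predictor has excess risk exactly $|T|$. Both minimax risks are then at least $\omega/4$. We construct such priors for each term of the bound.

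\paragraph{The kernel.}
Let $\X$ consist of $\{0,1,\frac12,\frac13,\dots\}\times\{1,2,3,4\}$ and two isolated points $o_\pm$. The four points $x_{i,a}=(1/i,a)$ form cell $i$. Define $\pi_0$ and $\Phi_i$ by the first two rows of the table below; the third row is used later.
\[
\begin{array}{c|cccc}
&x_{i,1}&x_{i,2}&x_{i,3}&x_{i,4}\\\hline
\pi_0&1&1/2&1/2&1/4\\
\Phi_i&-1&1&-1&-1\\
R&p&w+3p&w&2p
\end{array}
\]
Let $\Phi_i$ vanish outside cell $i$. Extend $\pi_0$ continuously to the limit points, and set $\pi_0(o_-)=\alpha/2$ and $\pi_0(o_+)=(1+\alpha)/2$. Put
\[
K(x,x')=\tfrac12\pi_0(x)\pi_0(x')+\sum_{i\ge1}\kappa_i\Phi_i(x)\Phi_i(x'),\qquad \kappa_i=\frac1{2(1+\log i)} .
\]
The $\Phi_i$ are continuous with disjoint supports, and $\kappa_i\to0$. The series thus converges uniformly, and $K$ is a Mercer kernel with $K(x,x)\le1$.

\paragraph{The distributions.}
Assume for now that $\zeta\le1/2$. Set
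\[
D=N^{\frac{2\iota}{m+4\iota}},\quad L=\lceil\log N\rceil,\quad p=\frac DN,\quad w=\frac{D^2}N,\quad
k=\bigl\lfloor ND^{-m}L^{-2m-2\iota}\bigr\rfloor .
\]
We have $D^m=N^\zeta D$ and $2\iota/(m+4\iota)<1/2$, so $N^c\le k\le N$. Also $kw\le D^{2-m}\to0$. Give cells $1,\dots,k$ the $R$-masses in the table. Divide the remaining mass between $o_-$ and $o_+$ so that $\int\pi_0\dd R=\alpha$. This is possible for large $N$, and we may also assume $D\ge8$.

The table gives $\int\Phi_i\dd R=\int\Phi_i\pi_0\dd R=0$. For $t\in[1/(L^2D),1/D]^k$, define
\[
\pi_t=\pi_0+\sum_{i\le k}t_i\Phi_i,\qquad
\mathrm dQ_t=\frac{\pi_t}{\alpha}\dd R,\qquad \mathrm dP_t=\frac{1-\pi_t}{1-\alpha}\dd R .
\]
These are probability measures with $Q_t\ll P_t$. Their mixture is $R$, and their relative density ratio is $\pi_t/\alpha$.

\begin{proposition}\label{pro:class}
Every pair $(P_t,Q_t)$ satisfies Assumptions~\ref{as:moment} and~\ref{as:source}, with constants that depend only on $\alpha,m,\iota$.
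\end{proposition}

\begin{proof}
In this proof $C$ depends only on $\alpha,m,\iota$. We have $\theta\le CL^2D$ at the points $x_{i,1}$, and $\theta\le C$ on the rest of the support. Hence
\[
\int\theta^m\dd P_t=\int\theta^{m-1}\dd Q_t\le C+Ckp(L^2D)^{m-1}\le C .
\]
The functions $\pi_0,\Phi_1,\dots,\Phi_k$ are orthogonal in $L^2(R)$, so they are eigenfunctions of $L_R$. The eigenvalues are $\frac12\|\pi_0\|_{L^2(R)}^2\ge\alpha^2/2$ and $\kappa_i(2w+6p)$. Since $\kappa_i\ge1/(4L)$ for $i\le k$, and $w^{2\iota}=D^{-m}$,
\[
\|L_R^{-\iota}\pi_t\|_{L^2(R)}^2\le C+CkD^{-2}L^{2\iota}w^{1-2\iota}\le C+CD^{-m}w^{-2\iota}\le C .\qedhere
\]
\end{proof}

\paragraph{The priors.}
Let $V$ have the law of $\mathrm{Binomial}(2L,1/2)-L$ conditioned to be nonzero. Draw the pairs $(t_i,\sigma_i)$, $i\le k$, as independent copies of
\[
(t,\sigma)=\Bigl(\frac{V^2}{L^2D},\ (-1)^{V-1}\Bigr).
\]
Under $\mathbb P_\pm$, the label is $\pm\sigma_i$ at $x_{i,1}$ for $i\le k$, and zero elsewhere. A finite difference of order $2L$ annihilates polynomials of lower degree, so
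\[
\sum_{v=-L}^L(-1)^v\binom{2L}{L+v}v^{2j}=0\qquad(0\le j<L).
\]
The term $v=0$ contributes only when $j=0$. Therefore
\begin{equation}\label{eq:match}
\E[\sigma t^j]=0\quad(1\le j<L),\qquad \E\sigma\ge4^{-L}\binom{2L}L\ge\frac1{2\sqrt L}.
\end{equation}

\begin{proposition}\label{pro:tv}
As $N\to\infty$, $\mathrm{TV}(\mathbb P_+^{\rm data},\mathbb P_-^{\rm data})\to0$ uniformly in $n\le N$.
\end{proposition}

\begin{proof}
Pass from $\mathbb P_+$ to $\mathbb P_-$ by reversing the label in one cell at a time. By the triangle inequality and convexity, it suffices to bound one such step with the parameters of all other cells fixed, and then multiply by $k$.

Consider cell $i$, with parameters $(t,\sigma)$, and index the distributions by this scalar $t$. Let $\mathsf p_t(\mathbf x)$ be the probability of a configuration $\mathbf x$ of all $n+2N$ inputs. If no labeled input equals $x_{i,1}$, reversing the label changes nothing. Otherwise there are two possible label vectors, and their probabilities change by $\pm\E[\sigma\mathsf p_t(\mathbf x)]$. We sum over the position of a labeled input at $x_{i,1}$ and use $P_t(x_{i,1})=pt/(1-\alpha)$. The total variation of the step is at most
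\[
\frac{np}{1-\alpha}\,S,\qquad S=\sum_{\mathbf x'}\bigl|\E[\sigma t\,\mathsf p'_t(\mathbf x')]\bigr|,
\qquad \mathsf p'_t=P_t^{\otimes(n+N-1)}\otimes Q_t^{\otimes N}.
\]

Put $z=1-Dt\in[0,1]$. Both $P_t$ and $Q_t$ are affine in $t$ and have total mass one. For two values $t,t'$ it follows that
\[
\sum_x\frac{P_t(x)P_{t'}(x)}{P_{1/D}(x)}=1+c_Pzz',\qquad
\sum_x\frac{Q_t(x)Q_{t'}(x)}{Q_{1/D}(x)}=1+c_Qzz',
\]
where
\begin{align*}
c_P&=\frac1{(1-\alpha)D^2}\sum_{a=1}^4\frac{R(x_{i,a})}{1-\pi_{1/D}(x_{i,a})}\le C\Bigl(\frac pD+\frac w{D^2}\Bigr)\le\frac CN,\\
c_Q&=\frac1{\alpha D^2}\sum_{a=1}^4\frac{R(x_{i,a})}{\pi_{1/D}(x_{i,a})}\le\frac{Cw}{D^2}=\frac CN .
\end{align*}
Expand $(1+c_Pu)^{n+N-1}(1+c_Qu)^N=\sum_ja_ju^j$. Since $n\le N$, we have $0\le a_j\le C^j/j!$. The Cauchy--Schwarz inequality gives
\[
S^2\le\sum_{\mathbf x'}\frac{(\E[\sigma t\,\mathsf p'_t(\mathbf x')])^2}{\mathsf p'_{1/D}(\mathbf x')}
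=\sum_ja_j\bigl(\E[\sigma tz^j]\bigr)^2\le\sum_{j\ge L-1}\frac{C^j}{j!},
\]
because \eqref{eq:match} removes all terms with $j\le L-2$. As $L\ge\log N$, the last sum decays faster than every power of $N$. Since $knp\le N^2$, the proposition follows.
\end{proof}

\begin{proof}[\normalfont\bfseries Proof of Theorem~\ref{thm:lower}]
Suppose that $\zeta\le1/2$. Under $\mathbb P_\pm$,
\[
T=\pm\frac p\alpha\sum_{i\le k}(1-t_i)\sigma_i.
\]
By \eqref{eq:match}, the sum has mean at least $k/(2\sqrt L)$, and its variance is at most $k$. Since $k/L\to\infty$, Chebyshev's inequality and Propositions~\ref{pro:class} and~\ref{pro:tv} give \eqref{eq:fuzzy} with
\[
\omega=\frac{kp}{4\alpha\sqrt L}\ge cN^{-\zeta}(\log N)^{-2m-2\iota-1}.
\]

For the term $n^{-1/2}$, with any $\zeta$, take $k=0$. Then $R$ is supported on $o_\pm$, the ratio is bounded, and $\pi_0$ is an eigenfunction of $L_R$ with eigenvalue at least $\alpha^2/2$. Both assumptions hold. Let $y\in\{-1,1\}$ be independent of $x$ with mean $\pm\omega$, where $\omega=1/(8\sqrt n)$. The Kullback--Leibler divergence between the two data laws is at most $3n\omega^2$, so Pinsker's inequality gives \eqref{eq:fuzzy}. If $\zeta>1/2$, this term dominates $N^{-\zeta}$ because $n\le N$. Taking the larger of the two bounds proves the theorem.
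\end{proof}

\subsection{Proofs of the Corollaries}

\begin{proof}[\normalfont\bfseries Proof of Corollary~\ref{cor:beta}]
We always have $\beta(1-1/m)>1/2$, and $\beta\zeta>1/2$ holds exactly when $\beta>\beta^*$. The two cases follow from \eqref{eq:zeta} and Theorem~\ref{thm:lower}. Finally, $\beta^*<1$ is equivalent to $m+8\iota<4\iota m$, that is, to $\frac2m+\frac1{4\iota}<1$. The same holds with the inequalities reversed.
\end{proof}

\begin{proof}[\normalfont\bfseries Proof of Corollary~\ref{cor:spectral}]
We use the standard perturbation argument \citep{BPR}. Write $s=r-1/2$ and $f_\rho=L_Q^sv$ with $v\in\HH$. Then $n^{-1/2}=\lambda^{s+1}$. Apply \eqref{eq:hilbert} to $K_x\otimes K_x$ and to a multiple of $yK_x$. Together with Lemma~\ref{lem:power} and $\risk(yK_x)=L_Qf_\rho$, this gives
\[
\|\widetilde L-L_Q\|_\HS+\|\wh\risk(yK_x)-\widetilde Lf_\rho\|_\HH=O_{\mathbb P}(\lambda^{s+1}),\qquad
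\|\widetilde L^s-L_Q^s\|=O_{\mathbb P}(\lambda^s).
\]
Now
\[
\wh f_\lambda-f_\rho=g_\lambda(\widetilde L)\bigl(\wh\risk(yK_x)-\widetilde Lf_\rho\bigr)
-\bigl(1-g_\lambda(\widetilde L)\widetilde L\bigr)\bigl(\widetilde L^s+(L_Q^s-\widetilde L^s)\bigr)v .
\]
The filter inequalities yield
\[
\|(\widetilde L+\lambda)^{1/2}(\wh f_\lambda-f_\rho)\|_\HH
=O_{\mathbb P}\bigl(\lambda^{-1/2}\lambda^{s+1}+\lambda^r+\lambda^{1/2}\lambda^s\bigr)=O_{\mathbb P}(\lambda^r).
\]
The bound in $\HH$ follows from $\widetilde L+\lambda\succeq\lambda$. The bound in $L^2(Q)$ follows from $L_Q\preceq\widetilde L+\|\widetilde L-L_Q\|$ and $\|\widetilde L-L_Q\|=O_{\mathbb P}(\lambda)$.
\end{proof}

\begin{proof}[\normalfont\bfseries Proof of Corollary~\ref{cor:clt}]
The function $\wh h-\bar h$ is bounded and $\nu\ll P$, so $a_n^2:=\E\|\wh h-\bar h\|^2_{L^2(\nu)}\to0$. Condition on $\wh h$. First replace $\wh\theta$ by $\theta$. By the three parts of Theorem~\ref{thm:weights}, the expected absolute change is at most
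\[
C\bigl(\delta_N+(n\ell)^{-1/2}+a_nN^{-1/2}\bigr)=o(n^{-1/2}).
\]
Next replace $\wh h$ by $\bar h$ in both sums. This change has mean zero. Its variance is at most $Ca_n^2/n$, because $Q$ and $\theta^2\dd P$ are both bounded by $C\nu$. The expansion follows.
\end{proof}

\section*{Appendix}

This appendix states the standard tools used in Section~\ref{sec:proofs}. The first compares empirical and population second moments.

\begin{lemma}\label{lem:cov}
Let $V_1,\dots,V_M$ be i.i.d.\ vectors of norm at most one in a separable Hilbert space, with $M\le N$. Put $\Sigma=\E V_1\otimes V_1$ and $\wh\Sigma=M^{-1}\sum_iV_i\otimes V_i$. If $N$ exceeds an absolute constant, then with probability at least $1-N^{-10}$,
\[
\tfrac12(\Sigma+t)\preceq\wh\Sigma+t\preceq\tfrac32(\Sigma+t)\qquad\text{for all }t\ge\ell/M .
\]
\end{lemma}

\begin{proof}
We use the Bernstein inequality of \citet[Theorem~7.7.1]{Tropp}, which extends to Hilbert spaces as in \citet{Minsker}. Let $Y_i$ be independent centered self-adjoint Hilbert--Schmidt operators with $\|Y_i\|\le U$ and $\sum_i\E Y_i^2\preceq\mathsf V$. For $x\ge\|\mathsf V\|^{1/2}+U/3$, it states that
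\[
\mathbb P\Bigl(\Bigl\|\sum_iY_i\Bigr\|\ge x\Bigr)\le\frac{8\operatorname{Tr}\mathsf V}{\|\mathsf V\|}
\exp\Bigl(-\frac{x^2/2}{\|\mathsf V\|+Ux/3}\Bigr).
\]
It suffices to treat $t=\ell/M$. Take $Y_i=M^{-1}(\Sigma+t)^{-1/2}(V_i\otimes V_i-\Sigma)(\Sigma+t)^{-1/2}$. We may use $U=1/\ell$ and $\mathsf V=\ell^{-1}(\Sigma(\Sigma+t)^{-1}+v\otimes v)$ for any unit vector $v$. Then $1/\ell\le\|\mathsf V\|\le2/\ell$ and $\operatorname{Tr}\mathsf V\le2N/\ell$. With $x=1/2$, the failure probability is at most $16Ne^{-\ell/18}\le N^{-10}$.
\end{proof}

\begin{lemma}[\citealp{BT}, Theorem~2.1]\label{lem:self}
Let $Y_1,\dots,Y_M$ be independent, centered and square integrable. For all $x,v>0$,
\[
\mathbb P\Bigl(\Bigl|\sum_iY_i\Bigr|\ge x,\ \sum_i(Y_i^2+\E Y_i^2)\le v\Bigr)\le2e^{-x^2/(2v)} .
\]
\end{lemma}

\begin{lemma}\label{lem:power}
Let $A,A'$ be self-adjoint Hilbert--Schmidt operators. For every Lipschitz function $f$, we have $\|f(A)-f(A')\|_\HS\le\operatorname{Lip}(f)\|A-A'\|_\HS$. If both spectra lie in $[0,1]$ and $s>0$, then
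\[
\|A^s-(A')^s\|\le\max\{1,s\}\,\|A-A'\|_\HS^{\min\{s,1\}} .
\]
\end{lemma}

\begin{proof}
Let $(a_i,v_i)$ and $(a'_j,v'_j)$ be complete orthonormal eigensystems of $A$ and $A'$. Then
\[
\langle(f(A)-f(A'))v_i,v'_j\rangle=(f(a_i)-f(a_j'))\langle v_i,v'_j\rangle.
\]
Squaring and summing proves the first claim, and hence the second for $s\ge1$. For $s<1$, use $\|A^s-(A')^s\|\le\|A-A'\|^s$ \citep[Theorem~X.1.1]{Bhatia}, which extends to compact operators by finite-rank approximation.
\end{proof}

\begin{lemma}\label{lem:tal}
Let $h\mapsto Y(h)$ be a random linear functional on the span of a countable class $\G\subseteq L^2(\varrho)$. If $\|Y(h)\|_\sg\le a\|h\|_{L^2(\varrho)}$ on this span, then for an absolute constant $C$,
\[
\E\sup_{h\in\G}|Y(h)|\le Ca\,\E\sup_{h\in\G}|\mathsf G_\varrho(h)| .
\]
\end{lemma}

\begin{proof}
Multiply $Y$ by an independent random sign. This centers the process and preserves both the hypothesis and the left side. Now apply Talagrand's comparison inequality \citep[Corollary~8.6.3]{Vershynin} to finite symmetric subsets of $\G\cup(-\G)$, and use monotone convergence.
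\end{proof}

\end{document}
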